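# A Feasible First-Derivative Algorithm for Degenerate Nonlinear Programs: Redundant Active Constraints Can Raise the Order of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a feasible descent method for inequality constrained programs that uses only first derivatives and equality constrained sub-problems. For $C^2$ data, under the Mangasarian–Fromovitz condition and with bounded iterates, all accumulation points are KKT points. Quadratic growth at one of them implies one-step superlinear convergence. If the Hessians are also Lipschitz, then for almost every choice of certain parameter vectors the method eventually evaluates gradients at one point per iteration and has R-order at least $\tau_\kappa$, the positive root of $t^{\kappa+1}=t^\kappa+1$. Let $r$ be the dimension of the common null space of the active gradients, and let $\ell-1$ be the number of redundant active gradients. Then $\kappa\le r$, and $\kappa=\lfloor r/\ell\rfloor$ for generic reduced Hessians. For $r\ge1$ we also show that no deterministic method that evaluates the objective, the redundant constraints and their gradients at one point per step can guarantee an order above $\tau_{\lfloor (r-1)/\ell\rfloor}$. In this model the generic order is therefore optimal whenever $\ell$ does not divide $r$.**

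***Index Terms*—Nonlinear programs, Feasible method, Equality constrained sub-problem, Degenerate constraints, Global convergence, Optimal order of convergence**

## I. Introduction

We study the problem

$$\min\ f(x)\quad \text{s.t.}\quad g_j(x)\le0,\ \ j\in I=\{1,\dots,m\},\tag{1}$$

with smooth $f,g_j:\mathbb R^n\to\mathbb R$. Write $g_0=f$ and let $X$ be the feasible set. A point $x\in X$ is a KKT point if some $\lambda\ge0$ satisfies

$$\nabla f(x)+\sum_{j\in I}\lambda_j\nabla g_j(x)=0,\qquad \lambda_jg_j(x)=0,\ \ j\in I.$$

Feasible sequential quadratic programming (SQP) methods [2], [3] keep every iterate in $X$ and decrease $f$, but their sub-problems have inequality constraints. Building on Spellucci [4] and on Zhu, Zhang and Geng [5], Luo, Chen, Luo and Zhu [1] use only the sub-problem

$$\min\ \nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad p_j^k+\nabla g_j(x^k)^Td=0,\ \ j\in J_k,$$

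followed by explicit corrections. Their Theorems 3.2 and 4.5 assert global and one-step superlinear convergence without strict complementarity. These results have two limitations:

1) They assume linear independence of the active gradients (LICQ) and strong second-order sufficiency. They also assume that the $H_k$ are bounded, uniformly positive definite and satisfy a Dennis–Moré condition. These matrix properties are not derived from an update formula.

2) They give no order of convergence.

The first limitation has received much attention. Qi and Wei [6] weakened LICQ for feasible SQP to the Mangasarian–Fromovitz constraint qualification (MFCQ) together with conditions of constant rank type. The recent feasible method [7] still assumes LICQ and uniformly positive definite operators. Stabilized methods [8], [9], [10] need no constraint qualification, but they use exact Hessians, leave the feasible set, and require second-order sufficiency at some multiplier. A quasi-Newton version [11] converges superlinearly, with no stated order. Under MFCQ and quadratic growth alone, Anitescu obtained linear convergence with first derivatives [12]. He obtained superlinear convergence with exact Hessians and quadratically constrained sub-problems [13].

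As for the second limitation, BFGS can have Q-order one even without constraints [14]. The classical benchmark for one evaluation per step is the sequential secant method for $n$ equations. Its R-order is $\tau_n$ when the iterates stay in general position [15, Section 11.3], [16]. Here $\tau_p$ is the positive root of $t^{p+1}=t^p+1$, so $\tau_0=2$, $\tau_1=1.618\ldots$, and $\tau_p\downarrow1$.

We construct a new algorithm for which the conclusions of [1] hold for $C^2$ data and bounded iterates under MFCQ and quadratic growth, with no matrix hypothesis (Theorems 3.2 and 4.5). Our main results concern its order. At the limit point, let the active gradients have rank $n-r$, and let their number exceed their rank by $\ell-1$. Thus LICQ means $\ell=1$.

- With Lipschitz Hessians and almost any parameter vectors, the R-order is at least $\tau_\kappa$ (Theorem 4.8). The index $\kappa$ never exceeds $r$ and generically equals $\lfloor r/\ell\rfloor$. For generic problems with $\ell>r$, first derivatives thus give R-order two in every dimension.
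- For $r\ge1$, no deterministic first-order method can guarantee an order above $\tau_{\lfloor(r-1)/\ell\rfloor}$ per evaluation of the objective and the redundant constraints (Theorem 5.1). The two bounds agree unless $\ell$ divides $r$.

The mechanism is as follows. There are $\ell$ independent combinations of $f$ and the active constraints that are stationary at the solution. Since Hessians are symmetric, each past step supplies one accurate linear equation for the solution from each combination. The $\ell-1$ combinations not involving $f$ also vanish at the solution, and each of them supplies one more equation from the current point. So $p$ past steps give $\ell p+\ell-1$ equations for $r$ unknowns. We are not aware of earlier work in which redundant constraints raise the order in this way.

Several ingredients are borrowed.

- The safeguard direction is that of Pironneau and Polak [17], approximated by Frank–Wolfe steps [18].
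- Identification by a threshold that dominates the error follows [19], and Lemma 4.1 is a variant of estimates in [12].
- Secant methods for the projected gradient appear in [20], and Newton methods that exploit dependent constraints in [21].
- Keeping track of the accuracy of secant data goes back at least to Thomas [22], and repairing the geometry of the data to Gragg and Stewart [23].
- The equations (5) below extend Schröder's formula for double roots [24].
- The lower bound uses a resisting oracle, as in [25], [26].

Section II presents the algorithm, and Section III proves global convergence. Section IV establishes the rate and the order. Section V proves the lower bound.

## II. Description of Algorithm

The active set at $x\in X$ is $I(x)=\{j\in I:g_j(x)=0\}$. Norms are Euclidean, and $A^+$ denotes the pseudoinverse. We first introduce three pieces of the algorithm.

*An explicit recursion.* Given finitely many vectors $a_j$ and numbers $\beta_j\ge0$, procedure $\mathrm{FW}_k$ starts from any $\bar a=a_j$. For $i=0,\dots,k$, it picks an index $j$ minimizing $a_j^T\bar a+\beta_j$ and replaces $\bar a$ by $\bar a+\frac2{i+2}(a_j-\bar a)$. It returns the final $\bar a$. Associated with these data is the function

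$$\Psi(d)=\max_j(a_j^Td-\beta_j)+\tfrac12\|d\|^2.$$

*Reduced functions.* Iteration $k$ selects sets $J=J_k\subseteq I_k\subseteq I$ and puts $K=\{0\}\cup(I_k\setminus J)$. Let $A(x)=(\nabla g_j(x),\,j\in J)$, and let $P(x)$ be the orthogonal projector onto $\ker A(x)^T$. For $j\in K$ define

$$F_j(x)=P(x)\nabla g_j(x),\qquad \rho(x)=\Big(\|g_J(x)\|^2+\sum_{j\in K}\|F_j(x)\|^2\Big)^{1/2}.$$

Write $A_k,P_k,\rho_k$ for the values at $x^k$, and set

$$L_j^k(x)=g_j(x)-\big(A_k^+\nabla g_j(x^k)\big)^Tg_J(x),\qquad T_k(z)=z-A_k(A_k^TA_k)^{-1}g_J(z).$$

Note that $\nabla L_j^k(x^k)=F_j(x^k)$. If $J$ is empty, $P$ and $T_k$ are the identity.

*Records and the sub-problem.* The *record* of a displacement $s$ at iteration $k$ consists of

$$u=\frac s{\rho_k},\qquad h_j=\frac{\nabla L_j^k(x^k+s)-\nabla L_j^k(x^k)}{\rho_k}\ \ (j\in K),\qquad \omega=\rho_k+\|u-P_ku\|.\tag{2}$$

The only sub-problem is

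$$\min\ \tfrac12\|Wd+b\|^2\quad\text{s.t.}\quad g_J(x^k)+A_k^Td=0.\tag{3}$$

The components of $Wd+b$ are of two kinds. A record $(u,h,\omega)$, possibly from an earlier iteration, contributes

$$\frac{u^TF_j(x^k)+h_j^Td}{(\omega+\rho_k)\rho_k},\qquad j\in K,\tag{4}$$

and the current point contributes

$$\frac{2L_j^k(x^k)+F_j(x^k)^Td}{\rho_k\,(\rho_k^2+\|g_J(x^k)\|)},\qquad j\in K\setminus\{0\}.\tag{5}$$

Let the columns of $Z$ be an orthonormal basis of $\ker A_k^T$. Put $\nu(W)=\|(WZ)^+\|_F$ if $WZ$ has full column rank, and $\nu(W)=\infty$ otherwise. If the kernel is $\{0\}$, put $\nu(W)=0$.

**Algorithm A**

**Step 0. Initialization.** Choose $x^0\in X$ and vectors $v_0,\dots,v_n\in\mathbb R^n$, extended by $v_{i+n+1}=v_i$. Let $\delta_k=1/\ln(k+3)$, and set $k=0$.

**Step 1. Working sets.** Let $I_k=\{j\in I:g_j(x^k)\ge-\delta_k\}$. Scan $I_k$ in increasing order. Put $j$ into $J_k$ if the distance from $\nabla g_j(x^k)$ to the span of the gradients already selected exceeds $\delta_k$. Keep only the records stored during the previous $n+1$ iterations with the same pair $(I_k,J_k)$.

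**Step 2. Auxiliary directions.**

*Step 2.1.* Run $\mathrm{FW}_k$ with $a_j=\nabla g_j(x^k)$ for $j\in\{0\}\cup I$, $\beta_0=0$, and $\beta_j=-g_j(x^k)$ for $j\in I$. Set $q^k=-\bar a$ and $\theta_k=\max\{0,-\Psi(q^k)\}$. A trial point $y$ is *acceptable* if

$$y\in X,\qquad\|y-x^k\|\le\delta_k,\qquad f(y)<f(x^k)-\theta_k^2.\tag{6}$$

*Step 2.2.* Run $\mathrm{FW}_k$ with $a_j=\nabla g_j(x^k)$ and $\beta_j=0$ for $j\in I_k$. Set $w^k=-\bar a/\min_ja_j^T\bar a$ if this minimum is positive. Otherwise, or if $I_k$ is empty, set $w^k=0$. If $\rho_k=0$, go to Step 5.

**Step 3. Secant step.** Form $W,b$ from (4) for all stored records and from (5). Let

$$\eta_k=\big(\nu(W)+\rho_k^2\big)/\delta_k.$$

If $\eta_k>\delta_k^2\rho_k$, go to Step 4. Otherwise let $d$ solve (3), and put

$$y=T_k\big(T_k(x^k+d+\eta_kP_kv_{k+1})\big)+\delta_k^{-1}\eta_k^2\,w^k.\tag{7}$$

If $y$ is acceptable and $\rho(y)\le\delta_k\rho_k$, store the record of $s=y-x^k$, set $x^{k+1}=y$, and go to Step 6.

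**Step 4. Difference step.** Store the records of the $n$ columns of $\rho_kP_k$. Form $W,b$ from (4) for these $n$ records alone, and let $d$ be the least norm solution of (3). Put

$$\hat z=T_k(T_k(x^k+d)),\qquad y=\hat z+2\max\{0,\ g_j(\hat z):j\in I_k\}\,w^k.$$

If $y$ is acceptable, set $x^{k+1}=y$ and go to Step 6.

**Step 5. Line search.** If $\theta_k=0$, set $x^{k+1}=x^k$. Otherwise set $x^{k+1}=x^k+t_kq^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$x^k+tq^k\in X,\qquad f(x^k+tq^k)\le f(x^k)-t\big(\theta_k+\tfrac14\|q^k\|^2\big).\tag{8}$$

**Step 6. Update.** Increase $k$ by one and return to Step 1.

No stopping rule is imposed, so the sequence is infinite, though it may become constant. Step 2 costs $O((k+1)mn)$ arithmetic operations and no new evaluations. A successful Step 3 evaluates all functions and gradients at the feasible point $y$, and the values of $g_J$ at two auxiliary points.

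The following assumptions are in force from now on.

**H2.1** $X\neq\emptyset$, and $f$ and the $g_j$ are twice continuously differentiable.

**H2.2** (MFCQ) For each $x\in X$ there is $w$ with $\nabla g_j(x)^Tw<0$ for all $j\in I(x)$.

**Lemma 2.1** Let $\mu^*$ minimize $Q(\mu)=\frac12\|\sum_j\mu_ja_j\|^2+\sum_j\mu_j\beta_j$ over the unit simplex. Put $Q^*=Q(\mu^*)$, $a^*=\sum_j\mu_j^*a_j$ and $D=\max_{i,j}\|a_i-a_j\|$. Then

1) $a_j^Ta^*+\beta_j\ge Q^*+\frac12\|a^*\|^2$ for all $j$, and $\min\Psi=\Psi(-a^*)=-Q^*$;

2) the output of $\mathrm{FW}_k$ satisfies $\|\bar a-a^*\|\le2D/\sqrt{k+3}$.

**Proof.** The first inequality is the optimality condition for $\mu^*$, and it gives $\Psi(-a^*)\le-Q^*$. Conversely, for every $d$,

$$\Psi(d)\ge d^Ta^*-\beta^T\mu^*+\tfrac12\|d\|^2\ge-Q^*.$$

The procedure performs $k+1$ Frank–Wolfe steps on $Q$, whose curvature constant is at most $D^2$. By [18, Theorem 1], $\bar a=\sum_j\mu_ja_j$ for a point $\mu$ of the simplex with $Q(\mu)-Q^*\le2D^2/(k+3)$. Optimality of $\mu^*$ gives $Q(\mu)-Q^*\ge\frac12\|\bar a-a^*\|^2$, and 2) follows. ∎

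**Lemma 2.2** Algorithm A is well defined, and all iterates are feasible. Either $x^{k+1}=x^k$ or $f(x^{k+1})<f(x^k)$. In Step 5, $t_k\ge\min\{1,1/(4M)\}$, where $M>0$ is a Lipschitz constant of all gradients on the segment $[x^k,x^k+q^k]$.

**Proof.** Step 1 makes $A_k$ of full column rank, so (3) is a consistent linear least squares problem. Suppose $\theta_k>0$. Then $\nabla f(x^k)^Tq^k$ and all $g_j(x^k)+\nabla g_j(x^k)^Tq^k$ are at most $-\theta_k-\frac12\|q^k\|^2$. For $t\in(0,1]$, both

$$f(x^k+tq^k)-f(x^k)\qquad\text{and}\qquad g_j(x^k+tq^k)-(1-t)g_j(x^k)$$

are therefore at most $-t\theta_k-\frac t2(1-Mt)\|q^k\|^2$. Hence (8) holds for $t\le\min\{1,1/(2M)\}$. The other claims follow from (6) and (8). ∎

## III. Global Convergence of Algorithm

For $x\in X$, let $\mu=(\mu_0,\dots,\mu_m)$ range over the unit simplex and define

$$\theta(x)=\min_\mu\Big\{\tfrac12\Big\|\sum_{j=0}^m\mu_j\nabla g_j(x)\Big\|^2-\sum_{j=1}^m\mu_jg_j(x)\Big\}.\tag{9}$$

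This function is continuous and nonnegative. If $\theta(x)=0$, then H2.2 forces $\mu_0>0$ in every minimizer, so $x$ is a KKT point. We add one assumption.

**H3.1** The sequence $\{x^k\}$ is bounded.

This holds if $\{x\in X:f(x)\le f(x^0)\}$ is bounded. Below, $c$ and $C$ denote positive constants independent of $k$, whose values may change.

**Lemma 3.1** Under H2.1–H3.1,

$$\theta(x^k)-\frac C{\sqrt{k+1}}\le\theta_k\le\theta(x^k),\qquad\sum_k\theta_k^2<\infty,\qquad\|x^{k+1}-x^k\|\to0.$$

**Proof.** The gradients at the iterates are bounded, and hence so are $q^k$ and $\theta(x^k)$. The functions $\Psi$ are uniformly Lipschitz on bounded sets, so the first claim follows from Lemma 2.1.

By Lemma 2.2, the $t_k$ are bounded away from zero. Thus (6) and (8) give $f(x^k)-f(x^{k+1})\ge c\theta_k^2$ at every iteration, which proves summability.

Finally, a step has length at most $\delta_k$ in Steps 3 and 4, and at most $2\sqrt{f(x^k)-f(x^{k+1})}$ in Step 5. ∎

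**Theorem 3.2** Under H2.1–H3.1, every accumulation point of $\{x^k\}$ is a KKT point of (1).

**Proof.** Lemma 3.1 gives $\theta(x^k)\to0$, and $\theta$ is continuous. ∎

## IV. The Rate of Convergence

Throughout this section we assume H2.1–H3.1 and the following condition.

**H4.1** (Quadratic growth) There are an accumulation point $x^*$ and $\gamma>0$ such that

$$\Delta(x):=f(x)-f(x^*)\ge\gamma\|x-x^*\|^2\quad\text{for all }x\in X\text{ near }x^*.$$

LICQ implies H2.2, and the second-order condition of [1] implies H4.1. If some $x^k$ equals $x^*$, then Lemma 2.2 shows that the sequence stays there. We exclude this case, so $e_k=\|x^k-x^*\|>0$ for all $k$. Put $I_*=I(x^*)$.

**Lemma 4.1** For $x\in X$ near $x^*$, $\ c\Delta(x)\le\theta(x)\le C\Delta(x)$.

**Proof.** Write $\xi=x-x^*$, so that $\|\xi\|^2=O(\Delta)$. Any minimizer $\mu^*$ of (9) at $x^*$ has $\mu^*_0>0$ and $\sum_{j\ge0}\mu_j^*\nabla g_j(x^*)=0$. Taylor's formula gives

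$$0\le-\sum_{j\ge1}\mu_j^*g_j(x)=\mu_0^*\Delta+O(\|\xi\|^2)=O(\Delta).\tag{10}$$

Inserting $\mu^*$ into (9) at $x$ proves the upper bound.

Suppose that the lower bound fails. Then $\theta(x)=o(\Delta)$ along a feasible sequence $x\to x^*$ with $x\ne x^*$. Passing to a subsequence, the minimizers $\mu$ in (9) converge to a minimizer $\mu^*$ at $x^*$. For inactive $j$ we have $\mu_j=O(\theta(x))=o(\Delta)$ and $\mu_j^*=0$.

Let $G=\sum_{j\ge0}\mu_j(g_j-g_j(x^*))$. Then $G(x)\ge\mu_0\Delta-\theta(x)$ and $\|\nabla G(x)\|\le\sqrt{2\theta(x)}$. The trapezoidal rule yields

$$\mu_0\Delta-\theta(x)\le G(x)=\tfrac12\big(\nabla G(x)+\nabla G(x^*)\big)^T\xi+o(\|\xi\|^2)=\tfrac12\nabla G(x^*)^T\xi+o(\Delta).$$

Since $\mu\to\mu^*$,

$$\nabla G(x^*)^T\xi=\sum_{j\ge0}(\mu_j-\mu_j^*)\big(g_j(x)-g_j(x^*)\big)+o(\|\xi\|^2).$$

The terms with $j=0$ or $j$ inactive are $o(\Delta)$. The terms with $j\ge1$ and $\mu_j^*>0$ are $o(\Delta)$ by (10). The remaining terms equal $\mu_jg_j(x)\le0$. Hence $\mu_0\Delta\le o(\Delta)$, which contradicts $\mu_0^*>0$. ∎

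Let $J\subseteq I_*$ be the set obtained by scanning $I_*$ in increasing order and keeping each index whose gradient at $x^*$ is independent of those already kept.

**Lemma 4.2**

1) $x^k\to x^*$ and $e_k=O(k^{-1/4})$. In particular, $e_k=o(\delta_k^a)$ for every $a>0$.

2) For large $k$, $I_k=I_*$ and $J_k=J$.

3) The $w^k$ are bounded, and for large $k$, $\nabla g_j(x^k)^Tw^k\le-1$ for all $j\in I_*$.

**Proof.** 1) By monotonicity, $\Delta(x^k)\downarrow0$. Let H4.1 hold in the ball of radius $R$ about $x^*$. If $k$ is large and $e_k\le R/2$, then $e_{k+1}\le R$ by Lemma 3.1. It follows that $e_{k+1}\le\sqrt{\Delta(x^{k+1})/\gamma}\le R/2$. As $x^*$ is an accumulation point, the sequence eventually stays in this ball and converges to $x^*$.

Since $\sum\theta_i^2<\infty$, some $i\in[k/2,k]$ has $\theta_i\le C/\sqrt k$. Lemmas 3.1 and 4.1 then give

$$\gamma e_k^2\le\Delta(x^k)\le\Delta(x^i)\le C\theta(x^i)\le C/\sqrt k.$$

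2) Each $g_j(x^k)$ is either $O(e_k)=o(\delta_k)$ or bounded away from zero. By induction along the scan, the same alternative holds for each distance tested in Step 1. Indeed, that distance is Lipschitz near $x^*$, because the gradients selected before it are independent at $x^*$.

3) Assume $I_*\ne\emptyset$, since otherwise $w^k=0$ for large $k$. By H2.2, the convex hull of $\{\nabla g_j(x^k):j\in I_*\}$ stays at distance at least some $c>0$ from the origin. By Lemma 2.1, $\min_ja_j^T\bar a\ge c^2/2$ in Step 2.2 for large $k$. ∎

From now on $k$ is large, and $K=\{0\}\cup(I_*\setminus J)$ is fixed. Put

$$A_*=A(x^*),\quad P_*=P(x^*),\quad N=\ker A_*^T,\quad r=\dim N,\quad\ell=|K|.$$

For each $j\in K$ there is $c_j$ with $\nabla g_j(x^*)=A_*c_j$. For $j=0$ this follows from the KKT conditions. Define

$$L_j=g_j-c_j^Tg_J,\qquad H_j=\nabla^2L_j(x^*),\qquad\bar H_j=P_*H_jP_*.$$

Then $\nabla L_j(x^*)=0$ and $A_k^+\nabla g_j(x^k)=c_j+O(e_k)$. We call the $\bar H_j$ the *reduced Hessians*.

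**Lemma 4.3** The reduced Hessians have no common nonzero null vector in $N$. Moreover, near $x^*$,

$$F_j(x)=P_*H_j(x-x^*)+o(\|x-x^*\|),\qquad c\|x-x^*\|\le\rho(x)\le C\|x-x^*\|.\tag{11}$$

**Proof.** Suppose that $z\in N$ is a unit vector with $\bar H_jz=0$ for all $j\in K$. The implicit function theorem gives a curve $x(t)=x^*+tz+o(t)$ on which $g_J=0$. Along it,

$$g_j(x(t))-g_j(x^*)=L_j(x(t))-L_j(x^*)=o(t^2),\qquad j\in K.$$

A displacement of length $o(t^2)$ along the vector of H2.2 makes $x(t)$ feasible and keeps $\Delta=o(t^2)$. This contradicts H4.1.

The expansion in (11) follows from $F_j=P\nabla L_j$. The derivative of $(g_J,F)$ at $x^*$ is thus $z\mapsto(A_*^Tz,(P_*H_jz)_{j\in K})$. It is injective by the first part, which gives the bounds on $\rho$. ∎

**Lemma 4.4**

1) Let $z=x^k+O(e_k)$ satisfy $g_J(x^k)+A_k^T(z-x^k)=0$, and put $\hat z=T_k(T_k(z))$. Then $\hat z-z=O(e_k^2)$ and

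$$g_j(\hat z)-g_j(x^*)=O\big(e_k^4+\|\hat z-x^*\|^2\big),\qquad j\in\{0\}\cup I_*.$$

2) If $y\in X$, $\|y-x^*\|=O(e_k)$ and $\Delta(y)\le o(e_k^2)$, then $y$ is acceptable for large $k$.

3) Put $d^*=x^*-x^k$. There is $\hat d=d^*+O(e_k^2)$ such that, if $\nu(W)<\infty$, the solution $d$ of (3) satisfies

$$\|x^k+d-x^*\|\le2\nu(W)\|W\hat d+b\|+Ce_k^2.$$

**Proof.** 1) Taylor's formula gives $g_J(z)=O(e_k^2)$. Within distance $O(e_k)$ of $x^k$ we have $A(\cdot)=A_k+O(e_k)$. So each application of $T_k$ moves the point by $O(\|g_J\|)$ and multiplies $\|g_J\|$ by $O(e_k)$. Thus $g_J(\hat z)=O(e_k^4)$. For $j\in K$, use $g_j=L_j+c_j^Tg_J$ and $\nabla L_j(x^*)=0$.

2) We have $e_k=o(\delta_k)$ and $\Delta(y)\le o(\Delta(x^k))$. Also $\theta_k^2=O(\Delta(x^k)^2)$ by Lemmas 3.1 and 4.1. These three facts give (6).

3) Since $g_J(x^k)+A_k^Td^*=O(e_k^2)$, the projection $\hat d$ of $d^*$ onto the feasible set of (3) equals $d^*+O(e_k^2)$. Then $d-\hat d\in\ker A_k^T$, and optimality of $d$ gives $\|W(d-\hat d)\|\le2\|W\hat d+b\|$. ∎

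**Theorem 4.5** Suppose that H2.1–H4.1 hold. For every choice of $v_0,\dots,v_n$, either the sequence reaches $x^*$ or

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** If iteration $k$ ends in Step 3, then its tests and (11) give

$$e_{k+1}\le C\delta_ke_k.\tag{12}$$

Consequently, every record stored at a late iteration $i$, in Step 3 or in Step 4, has $\|s\|=O(e_i)$. Its vectors $u$ and $h_j$ are bounded, and (2) gives

$$h_j=H_ju+o(1).\tag{13}$$

For the $n$ records of Step 4, $u$ runs through the columns of $P_i$, and $\omega=\rho_i$. By (13) and Lemma 4.3, for large $i$ and $k$ and every unit vector $z\in\ker A_k^T$,

$$\sum_{\text{these records}}\ \sum_{j\in K}(h_j^Tz)^2=\sum_{j\in K}\|\bar H_jz\|^2+o(1)\ge c.\tag{14}$$

Now suppose that iteration $k$ does not end in Step 3. Since $\rho_k>0$, it reaches Step 4. All denominators in (4) equal $2\rho_k^2$, so (14) gives $\nu(W)=O(\rho_k^2)$. By (11) and (13), the numerators at $\hat d$ are $o(e_k)$. Lemma 4.4 therefore gives

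$$x^k+d-x^*=o(e_k),\qquad \hat z-x^*=o(e_k),\qquad g_j(\hat z)-g_j(x^*)=o(e_k^2)\ \ (j\in\{0\}\cup I_*).$$

The coefficient $\pi$ of $w^k$ in Step 4 is thus $o(e_k^2)$. For $j\in I_*$, Lemma 4.2 gives $g_j(y)\le g_j(\hat z)-\pi/2\le0$. The other constraints hold by continuity. Also $\Delta(y)=o(e_k^2)$, so $y$ is acceptable and $e_{k+1}=o(e_k)$. ∎

We next define the index that determines the order. Call a tuple $(z_0,\dots,z_p)$ of vectors in $\mathbb R^n$ *spanning* if $N$ is spanned by

$$\bar H_jz_0\quad(j\in K\setminus\{0\}),\qquad\qquad\bar H_jz_i\quad(j\in K,\ 1\le i\le p).\tag{15}$$

Let $\kappa$ be the least $p\ge0$ for which a spanning tuple exists.

Call $(v_0,\dots,v_n)$ *admissible* at $x^*$ if either $r=0$, or the following two conditions hold for all $k\ge\kappa$: $P_*v_k\ne0$, and $(v_k,v_{k-1},\dots,v_{k-\kappa})$ is spanning. The algorithm does not need to know $\kappa$.

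**Lemma 4.6**

1) $\lfloor r/\ell\rfloor\le\kappa\le r$.

2) $\kappa=\lfloor r/\ell\rfloor$ for all $\ell$-tuples of symmetric operators $\bar H_j$ on $N$ outside a proper algebraic subset.

3) For a given problem, almost every $(v_0,\dots,v_n)$ is admissible at all points of quadratic growth simultaneously.

**Proof.** The case $r=0$ is trivial, so let $r\ge1$.

1) The list (15) has $\ell(p+1)-1$ members, so a spanning tuple needs $p\ge\lfloor r/\ell\rfloor$. By Lemma 4.3 and symmetry, the ranges of the $\bar H_j$ together span $N$. Hence any tuple in which $z_1,\dots,z_r$ is a basis of $N$ is spanning.

2) Spanning means that some $r\times r$ minor is nonzero, so one example with $p=\lfloor r/\ell\rfloor$ suffices. Take $\bar H_0$ to be the identity on $N$. This settles $\ell=1$.

For $\ell\ge2$ we have $p+1\le r$. Choose orthonormal $z_0,\dots,z_p\in N$ with span $D$. For one $j\neq0$, prescribe $\bar H_jz_0=z_0$. Choose the other $(\ell-1)(p+1)-1\ge r-p-1$ vectors $\bar H_jz_i$ with $j\ne0$ so that they span $N\cap D^\perp$. These prescriptions are compatible with symmetry, and the list (15) spans $N$.

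3) Since $\kappa\le n$, each window $(v_k,\dots,v_{k-\kappa})$ consists of distinct members of $(v_0,\dots,v_n)$. So admissibility at one point fails only on a finite union of proper algebraic sets. Points of quadratic growth are strict local minimizers, and there are at most countably many of these. ∎

The order estimate needs slightly more smoothness.

**H4.2** The Hessians of $f$ and the $g_j$ are Lipschitz near $x^*$.

**Lemma 4.7** Suppose that H2.1–H4.2 hold. If $k$ is large and $\eta_k\le\delta_k^2\rho_k$, then iteration $k$ ends in Step 3, and

$$x^{k+1}-x^*=\eta_k\big(P_*v_{k+1}+o(1)\big),\qquad\|g_J(x^{k+1})\|\le C\eta_k^2/\delta_k.\tag{16}$$

**Proof.** We first show that every component of $Wd^*+b$ is bounded.

Under H4.2, the remainder in (11) is $O(\|x-x^*\|^2)$. The remainder in (13) is $O(e_i)$ for a record of iteration $i$. Moreover, $\|u-P_*u\|\le\|u-P_iu\|+Ce_i$. Hence $\|h_j-H_jP_*u\|\le C\omega$. By symmetry of $H_j$,

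$$u^TF_j(x^k)+h_j^Td^*=(h_j-H_jP_*u)^Td^*+O(e_k^2)=O\big((\omega+\rho_k)\rho_k\big).$$

This bounds (4).

For $j\in K\setminus\{0\}$ we have $L_j^k(x^*)=0$, so the trapezoidal rule gives

$$2L_j^k(x^k)+F_j(x^k)^Td^*=-\nabla L_j^k(x^*)^Td^*+O(e_k^3).$$

Here $\nabla L_j^k(x^*)=A_*\big(c_j-A_k^+\nabla g_j(x^k)\big)$, and $A_*^Td^*=-g_J(x^k)+O(e_k^2)$. The right side is therefore $O(e_k\|g_J(x^k)\|+e_k^3)$. This bounds (5).

Each row of $W$ has norm $O(\rho_k^{-2})$, and the number of rows is bounded. Hence $\|W\hat d+b\|\le C$. Lemma 4.4 now gives

$$\|x^k+d-x^*\|\le C\big(\nu(W)+\rho_k^2\big)=C\delta_k\eta_k.$$

Apply part 1) of that lemma to $z=x^k+d+\eta_kP_kv_{k+1}$. Since $\rho_k^2\le\delta_k\eta_k$, we obtain

$$\hat z-x^*=\eta_k\big(P_*v_{k+1}+o(1)\big),\qquad g_j(\hat z)-g_j(x^*)=O(\eta_k^2)\ \ (j\in\{0\}\cup I_*).$$

The last term of (7) has norm $O(\eta_k^2/\delta_k)=o(\eta_k)$, so $y$ satisfies (16).

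For $j\in I_*$ we have $g_j(y)\le C\eta_k^2-\frac12\eta_k^2/\delta_k<0$, so $y$ is feasible. Furthermore,

$$\Delta(y)\le C\eta_k^2/\delta_k\le C\delta_k^3\rho_k^2,\qquad\rho(y)\le C\eta_k\le C\delta_k^2\rho_k\le\delta_k\rho_k.$$

By Lemma 4.4, $y$ passes all tests of Step 3. ∎

**Theorem 4.8** Suppose that H2.1–H4.2 hold, that $(v_0,\dots,v_n)$ is admissible at $x^*$, and that the sequence does not reach $x^*$. Then every sufficiently late iteration ends in Step 3, and for large $k$,

$$e_{k+1}\le C(\ln k)^2\,e_k\,e_{k-\kappa},\qquad e_k\le\exp(-c\,\tau_\kappa^{\,k}).\tag{17}$$

**Proof.** If $r=0$, then $\kappa=0$ and $\eta_k=\rho_k^2/\delta_k$. Lemmas 4.2 and 4.7 then show that late iterations end in Step 3 and give the first inequality. Let $r\ge1$, and consider the iterations $k-\kappa-1,\dots,k-1$. There are two cases.

*Case 1: one of them, say $i$, does not end in Step 3.* Then it executed Step 4. Its records are still stored, since $\kappa\le n$. By (14), $\nu(W)\le C(\rho_i+\rho_k)\rho_k$. Lemma 4.2 gives $\eta_k\le\delta_k^2\rho_k$, so iteration $k$ ends in Step 3.

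*Case 2: all of them end in Step 3.* Then $\rho_i$ decreases over $k-\kappa\le i\le k$. For these $i$, (16) and admissibility show that $\alpha_i=\eta_{i-1}/\rho_i$ lies between two positive constants. They also give

$$\frac{x^i-x^*}{\rho_i}=\alpha_iP_*v_i+o(1),\qquad\|g_J(x^i)\|\le C\rho_i^2/\delta_k.$$

Consider the record of iteration $i$, where $k-\kappa\le i<k$. By (12), its vector $u$ equals $-\alpha_iP_*v_i+o(1)$. Its displacement $s$ satisfies

$$A_i^Ts=g_J(x^{i+1})-g_J(x^i)+O(\rho_i^2)=O(\rho_i^2/\delta_k),$$

and therefore $\omega\le C\rho_i/\delta_k$.

Let $z\in\ker A_k^T$ be a unit vector, so that $z=P_*z+o(1)$. By (13) for the record of iteration $i$, and by (11),

$$h_j^Tz=-\alpha_i(\bar H_jv_i)^Tz+o(1),\qquad\frac{F_j(x^k)^Tz}{\rho_k}=\alpha_k(\bar H_jv_k)^Tz+o(1).$$

Take the first expression for $j\in K$ and $k-\kappa\le i<k$, and the second for $j\in K\setminus\{0\}$. The tuple $(v_k,\dots,v_{k-\kappa})$ is spanning, and only finitely many such tuples occur. So one of these numbers has absolute value at least $c$.

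The corresponding component of $Wz$ is that number divided by $(\omega+\rho_k)\rho_k$ or by $\rho_k^2+\|g_J(x^k)\|$. Both divisors are at most $C\rho_k\rho_{k-\kappa}/\delta_k$. Hence $\nu(W)\le C\rho_k\rho_{k-\kappa}/\delta_k$, and

$$\eta_k\le C\delta_k^{-2}\rho_k\rho_{k-\kappa}.\tag{18}$$

By Lemma 4.2, $\eta_k\le\delta_k^2\rho_k$, so iteration $k$ again ends in Step 3.

Thus all late iterations end in Step 3, and eventually only Case 2 occurs. The first inequality of (17) follows from (16) and (18).

For any $r$, put $b_k=-\ln e_k-k$. Theorem 4.5 gives $b_k>0$ for large $k$. The first inequality gives

$$b_{k+1}-b_k-b_{k-\kappa}\ge k-\kappa-1-\ln(C\ln^2k)\ge0.$$

Induction yields $b_k\ge c\,\tau_\kappa^k$, which is the second inequality. ∎

**Example 4.9** In the spirit of [12], consider

$$\min\ x_3\quad\text{s.t.}\quad\pm(x_1^2-x_2^2)\le x_3,\quad\pm2x_1x_2\le x_3.$$

MFCQ holds everywhere. Quadratic growth holds at the origin, because feasibility implies $x_3\ge(x_1^2+x_2^2)/\sqrt2$. LICQ fails. Every Lagrangian Hessian has trace zero on the critical plane $x_3=0$, so no multiplier satisfies second-order sufficiency.

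Here $r=2$ and $\ell=4$. The operators $\bar H_j$ with $j\ne0$ span all trace-free symmetric operators on that plane. Hence $\kappa=0$, and Theorem 4.8 gives R-order two.

## V. Optimality of the Order

Fix $r,\ell\ge1$ and positive definite $r\times r$ matrices $\hat H_0,\dots,\hat H_{\ell-1}$. For $x=(u,x_n)\in\mathbb R^r\times\mathbb R$, consider

$$\min\ \varphi_0(u)+x_n\quad\text{s.t.}\quad-x_n\le0,\qquad\varphi_j(u)-x_n\le0,\ \ 1\le j<\ell.\tag{19}$$

Let $\|\cdot\|_{C^3}$ be the largest supremum norm of the derivatives of orders zero to three. Let $\varepsilon\in(0,1]$ be at most half the smallest eigenvalue of the $\hat H_j$. The class $\mathcal C_\varepsilon$ consists of the $C^3$ tuples $(\varphi_j)$ such that

- $\|\varphi_j-\frac12u^T\hat H_ju\|_{C^3}\le\varepsilon$ for all $j$;
- at some point $u^*$, $\nabla\varphi_j(u^*)=0$ for all $j$, and $\varphi_j(u^*)=0$ for $j\ge1$.

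Each such problem is convex and has bounded feasible level sets. It satisfies MFCQ everywhere, and its only KKT point is $x^*=(u^*,0)$, where quadratic growth holds. Its parameters are $r$ and $\ell$. The set $J$ consists of the first constraint, and the reduced Hessians are the $\nabla^2\varphi_j(u^*)$.

An *evaluation* returns the values and gradients of all $\varphi_j$ at one point. A *deterministic method* chooses its query $u^k$ and an estimate $\hat u^k$ as functions of the evaluations at $u^0,\dots,u^{k-1}$. It may know the form (19) and the class, and it need not maintain feasibility or descent.

**Theorem 5.1** Let $p=\lfloor(r-1)/\ell\rfloor$. For every deterministic method there are a problem in $\mathcal C_\varepsilon$ and a constant $C$ such that

$$\min\{\|u^k-u^*\|,\ \|\hat u^k-u^*\|\}\ge\exp(-C\tau_p^{\,k})\qquad\text{for all }k\ge0.$$

**Proof.** For a small $\alpha\in(0,\frac12)$, define $\sigma_k=1$ for $k<0$ and

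$$\sigma_{k+1}=\varepsilon_k\,\sigma_k\,\sigma_{k-p},\qquad\varepsilon_k=\alpha2^{-k-1}\qquad(k\ge-1).$$

For $p\ge1$ and $k\ge0$, let $S_k$ be the affine hull of those of $u^k,\dots,u^{k-p+1}$ that have nonnegative index. For $p=0$, let $S_k=\{u^k\}$. Let $D_k$ be the direction space of $S_k$. Constants in this proof are independent of $k$ and $\alpha$ until the last paragraph.

We construct tuples $\varphi^k\in\mathcal C_\varepsilon$ with common stationary points $z_k$, starting from $\varphi_j^{-1}=\frac12u^T\hat H_ju$ and $z_{-1}=0$. The query $u^k$ is answered with $\varphi^k$, and later changes preserve that answer. For $k\ge0$ we maintain

$$\operatorname{dist}(z_k,S_k)\ge\sigma_k,\qquad\|z_k-\hat u^k\|\ge\sigma_k,\qquad\|z_k-z_{k-1}\|\le C\sigma_k.\tag{20}$$

For small $\alpha$, the last bound implies that all later points $z_i$ lie within $\sigma_k/2$ of $z_k$. They are therefore at distance at least $\sigma_k/2$ from $S_k$ and from $\hat u^k$.

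*1) Moving the solution.* Suppose that $\varphi^k$ has been constructed. Then $u^{k+1}$ and $\hat u^{k+1}$ are determined. For a unit vector $w$, put $b_j=\nabla^2\varphi_j^k(z_k)w$. If $p=0$ or $k=-1$, take any $w$. Otherwise choose $w$ so that

$$b_j\perp D_k\ \ (j\ge0),\qquad b_j\perp z_k-u^k\ \ (j\ge1),\qquad b_0\perp u^{k+1}-u^k.\tag{21}$$

This is possible, since (21) imposes at most $\ell(p-1)+(\ell-1)+1=\ell p\le r-1$ homogeneous linear conditions.

In all cases $b_0\perp D_{k+1}$, so

$$\operatorname{dist}(z,S_{k+1})\ge|b_0^T(z-u^{k+1})|/\|b_0\|\qquad\text{for every }z.$$

Uniform positive definiteness gives $b_0^Tw\ge c_0\|b_0\|$ for some $c_0\in(0,1]$. Consider the three points $z_k+tw$ with $t\in\{0,\pm2\sigma_{k+1}/c_0\}$. At most one of them is closer than $\sigma_{k+1}$ to $S_{k+1}$, and at most one is closer than $\sigma_{k+1}$ to $\hat u^{k+1}$. Let $z_{k+1}=z_k+tw$ be a remaining point. Then (20) holds at $k+1$, and

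$$\nabla\varphi_j^k(z_{k+1})=tb_j+O(t^2)\ \ (j\ge0),\qquad\varphi_j^k(z_{k+1})=\tfrac12t^2b_j^Tw+O(|t|^3)\ \ (j\ge1).\tag{22}$$

*2) Changing the functions.* We must cancel the quantities (22) without altering the evaluations at $u^0,\dots,u^k$. Fix a smooth function $\chi$ that equals one near the origin and is supported in the open unit ball. For $R\le1$, write

$$[G]_R(u)=\chi\big((u-z_{k+1})/R\big)\,G(u).$$

If $G$ is affine, then

$$\|[G]_R\|_{C^3}\le C\big(|G(z_{k+1})|R^{-3}+\|\nabla G\|R^{-2}\big).\tag{23}$$

Take $R=\sigma_{k-p}/2$. All queries $u^i$ with $i\le k-p$ are at distance at least $R$ from $z_{k+1}$.

Suppose first that $p=0$, or $k=-1$, or $\operatorname{dist}(z_{k+1},S_k)\ge R$. Then none of $u^0,\dots,u^k$ lies in the open ball of radius $R$ about $z_{k+1}$. Add to $\varphi_j^k$ the function $[G_j]_R$, where the affine function $G_j$ cancels (22) and $G_0(z_{k+1})=0$. By (23), its norm is at most $C(t^2R^{-3}+|t|R^{-2})\le C\varepsilon_k$.

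In the remaining case, let $\xi$ be the component of $z_{k+1}-u^k$ orthogonal to $D_k$. Then $\sigma_k/2\le\|\xi\|<R$. Put

$$E_j=-t\left(\frac{b_j\xi^T+\xi b_j^T}{\|\xi\|^2}-\frac{(b_j^T\xi)\,\xi\xi^T}{\|\xi\|^4}\right),\qquad Q_j(u)=\tfrac12(u-u^k)^TE_j(u-u^k).$$

By (21), $E_jD_k=0$, so $Q_j$ and $\nabla Q_j$ vanish on $S_k$. Also $\nabla Q_j(z_{k+1})=E_j\xi=-tb_j$. For $j\ge1$, the second condition in (21) gives

$$Q_j(z_{k+1})=-\tfrac12t\,b_j^T(z_k-u^k+tw)=-\tfrac12t^2b_j^Tw.$$

Thus adding $[Q_j]_R$ preserves all earlier evaluations and cancels the leading terms of (22). Since $S_k$ meets the ball of radius $R$ about $z_{k+1}$,

$$\|[Q_j]_R\|_{C^3}\le C\|E_j\|/R\le C|t|/(\sigma_k\sigma_{k-p})\le C\varepsilon_k.$$

Cancel the remainders in (22) by a further term $[G_j]_{\sigma_k/2}$ with $G_j$ affine. Its support contains none of $u^0,\dots,u^k$. By (23), its norm is at most $C(|t|^3\sigma_k^{-3}+t^2\sigma_k^{-2})\le C\varepsilon_k$.

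In both cases we obtain $\varphi^{k+1}$ with $\|\varphi_j^{k+1}-\varphi_j^k\|_{C^3}\le C\varepsilon_k$. For small $\alpha$ the sum of these bounds is at most $\varepsilon$, so $\varphi^{k+1}\in\mathcal C_\varepsilon$.

*3) Passing to the limit.* The differences $\varphi_j^k-\varphi_j^{-1}$ converge in $C^3$, and $z_k\to u^*$. The limit tuple belongs to $\mathcal C_\varepsilon$ and reproduces every answer. Both $u^k$ and $\hat u^k$ are at distance at least $\sigma_k/2$ from $u^*$.

Finally, take $M\ge\ln(2/\alpha)$. The positive numbers $B_k=-\ln\sigma_k+M(k+p+2)$ satisfy $B_{k+1}\le B_k+B_{k-p}$ for $k\ge0$. Hence $-\ln\sigma_k\le C\tau_p^k$. ∎

**Corollary 5.2** For generic positive definite $\hat H_0,\dots,\hat H_{\ell-1}$ and small $\varepsilon$, the best R-order per evaluation that a deterministic method can guarantee on $\mathcal C_\varepsilon$ lies between $\tau_{\lfloor r/\ell\rfloor}$ and $\tau_{\lfloor(r-1)/\ell\rfloor}$. If $\ell$ does not divide $r$, it equals $\tau_{\lfloor r/\ell\rfloor}$ and is attained by Algorithm A with admissible parameter vectors.

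**Proof.** By Lemma 4.6, generic matrices have $\kappa=\lfloor r/\ell\rfloor$. Fix vectors $v_0,\dots,v_n$ that are admissible for them. Spanning is an open condition, and $\kappa$ cannot be smaller than $\lfloor r/\ell\rfloor$. So for small $\varepsilon$, every problem in $\mathcal C_\varepsilon$ has the same $\kappa$, and the same vectors are admissible for it.

Theorem 4.8 applies to each of these problems. At late iterations, the two corrections involve only the known constraint $-x_n\le0$, so each iteration costs one evaluation. The finitely many additional evaluations change only the constant $c$ in (17). Theorem 5.1 supplies the other bound. ∎

Table I lists these bounds for $r=7$. A single generic redundant constraint already permits an order that no deterministic method can guarantee under LICQ.

**TABLE I. Orders of convergence for $r=7$ and generic reduced Hessians**

| $\ell$ | $\kappa$ | Guaranteed by Algorithm A | Limit for any deterministic method |
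|---|---|---|---|
| 1 (LICQ) | 7 | 1.232 | 1.255 |
| 2 | 3 | 1.380 | 1.380 |
| 3 | 2 | 1.466 | 1.466 |
| 4, 5, 6 | 1 | 1.618 | 1.618 |
| 7 | 1 | 1.618 | 2 |
| 8 or more | 0 | 2 | 2 |

## VI. Conclusion

For $C^2$ data and bounded iterates, Algorithm A converges globally under MFCQ and superlinearly under quadratic growth, using first derivatives and equality constrained sub-problems. With Lipschitz Hessians and admissible parameters, its R-order is at least $\tau_\kappa$, where generically $\kappa=\lfloor r/\ell\rfloor$. In the evaluation model of Section V, this generic order cannot be improved when $\ell$ does not divide $r$.

When $\ell$ divides $r$, which includes the case of LICQ, our bounds differ by one in the index, and the exact order is not determined here. The results are asymptotic. The thresholds $\delta_k$ were chosen for the proofs, and no numerical experiments are reported.

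## References

[1] Z. Luo, G. Chen, S. Luo and Z. Zhu. "Improved feasible SQP algorithm for nonlinear programs with equality constrained sub-problems", Journal of Computers, vol. 8 (6), pp. 1496–1503, 2013.

[2] E. R. Panier and A. L. Tits. "On combining feasibility, descent and superlinear convergence in inequality constrained optimization", Math. Program., vol. 59, pp. 261–276, 1993.

[3] C. T. Lawrence and A. L. Tits. "A computationally efficient feasible sequential quadratic programming algorithm", SIAM J. Optim., vol. 11, pp. 1092–1118, 2001.

[4] P. Spellucci. "An SQP method for general nonlinear programs using only equality constrained subproblems", Math. Program., vol. 82, pp. 413–448, 1998.

[5] Z. Zhu, W. Zhang and Z. Geng. "A feasible SQP method for nonlinear programming", Appl. Math. Comput., vol. 215, pp. 3956–3969, 2010.

[6] L. Qi and Z. Wei. "On the constant positive linear dependence condition and its application to SQP methods", SIAM J. Optim., vol. 10, pp. 963–981, 2000.

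[7] C. Tang, H. He, W. Huang, J. Jian and R. Li. "A globally and superlinearly convergent QO-free method for nonlinear optimization on Riemannian manifolds", arXiv:2608.09755, 2026.

[8] S. J. Wright. "An algorithm for degenerate nonlinear programming with rapid local convergence", SIAM J. Optim., vol. 15, pp. 673–696, 2005.

[9] D. Fernández and M. Solodov. "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems", Math. Program., vol. 125, pp. 47–73, 2010.

[10] Y. Wu, Y. Wang and Y. Hu. "On primal superlinear convergence of stabilized sequential quadratic programming", arXiv:2611.36313, 2026.

[11] D. Fernández. "A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems", Math. Program., vol. 137, pp. 199–223, 2013.

[12] M. Anitescu. "Degenerate nonlinear programming with a quadratic growth condition", SIAM J. Optim., vol. 10, pp. 1116–1135, 2000.

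[13] M. Anitescu. "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming", SIAM J. Optim., vol. 12, pp. 949–978, 2002.

[14] B. Liu, C. Li and Z. Wen. "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596, 2026.

[15] J. M. Ortega and W. C. Rheinboldt. Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[16] J. Jankowska. "Theory of multivariate secant methods", SIAM J. Numer. Anal., vol. 16, pp. 547–562, 1979.

[17] O. Pironneau and E. Polak. "On the rate of convergence of certain methods of centers", Math. Program., vol. 2, pp. 230–257, 1972.

[18] M. Jaggi. "Revisiting Frank–Wolfe: projection-free sparse convex optimization", Proc. 30th International Conference on Machine Learning, pp. 427–435, 2013.

[19] F. Facchinei, A. Fischer and C. Kanzow. "On the accurate identification of active constraints", SIAM J. Optim., vol. 9, pp. 14–32, 1998.

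[20] J. Nocedal and M. L. Overton. "Projected Hessian updating algorithms for nonlinearly constrained optimization", SIAM J. Numer. Anal., vol. 22, pp. 821–850, 1985.

[21] A. F. Izmailov and M. V. Solodov. "Newton-type methods for optimization problems without constraint qualifications", SIAM J. Optim., vol. 15, pp. 210–228, 2004.

[22] S. W. Thomas. Sequential Estimation Techniques for Quasi-Newton Algorithms, Ph.D. thesis, Cornell University, 1975.

[23] W. B. Gragg and G. W. Stewart. "A stable variant of the secant method for solving nonlinear equations", SIAM J. Numer. Anal., vol. 13, pp. 889–903, 1976.

[24] E. Schröder. "Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen", Math. Ann., vol. 2, pp. 317–365, 1870.

[25] R. Brent, S. Winograd and P. Wolfe. "Optimal iterative processes for root-finding", Numer. Math., vol. 20, pp. 327–341, 1973.

[26] A. S. Nemirovsky and D. B. Yudin. Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
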